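# The Data-driven Newsvendor Problem on a Network: Sample Complexity Is Independent of Size Exactly When a Minor Is Excluded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the data-driven newsvendor problem at $k$ locations that share a budget and can ship stock along the edges of a graph once demand is known. Demands may be arbitrarily correlated. Existing sample bounds grow at least linearly in $k$ for sample average approximation (SAA), and logarithmically for mirror descent. We prove that the dependence on $k$ disappears on a class of graphs if and only if the class excludes a minor. On every such class, for instance planar graphs or graphs of bounded treewidth, SAA itself learns from a number of samples independent of $k$, even with integrality constraints and fixed ordering costs. We also determine the optimal sample complexity of $K_r$-minor-free networks up to a logarithm: $\Omega(r/\varepsilon^2)$ samples are necessary, and a polynomial-time algorithm needs $O(r\log(r/\varepsilon)/\varepsilon^2)$.

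## 1 Introduction

A *network* is a graph $G=(V,E)$ on $k$ locations with a shipping cost $t_e\ge0$ for each edge, and a lost-sales penalty $b_v>0$ and holding cost $h_v>0$ for each location. We write $\operatorname{dist}$ for shortest-path distance. As is customary, we assume that $|b_u-b_v|$ and $|h_u-h_v|$ are at most $\operatorname{dist}(u,v)$, so that merely relocating a shortage or a surplus never pays.

An agent chooses a supply $q$ from $B=\{q\in\mathbb R^V_{\ge0}:\|q\|_1\le Q\}$. She then observes a demand $d\in\mathbb R^V_{\ge 0}$ drawn from $\mathcal D$ and serves it as cheaply as possible.

To describe the second step, let $V_0=V\cup\{0\}$ and set
$$\gamma(u,v)=\operatorname{dist}(u,v),\qquad \gamma(u,0)=h_u,\qquad \gamma(0,v)=b_v,\qquad\gamma(0,0)=0.$$
A *plan* is a matrix $x\ge0$ on $V_0\times V_0$ with row sums $q_u$ and column sums $d_v$ for $u,v\in V$. It costs $\sum\gamma(u,v)x_{uv}$. The cheapest plan costs $N(d-q)$, where
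$$N(z)=\max\{\langle f,z\rangle:\ -h\le f\le b,\ |f_u-f_v|\le\operatorname{dist}(u,v)\}.\tag{1}$$
Indeed, the dual program maximizes $\langle f',d\rangle-\langle f'',q\rangle$ subject to $f'\le b$, $f''\ge-h$ and $f'_v-f''_u\le\operatorname{dist}(u,v)$. The function $f=\min\{b,\min_u(f''_u+\operatorname{dist}(u,\cdot))\}$ is feasible in (1) and satisfies $f'\le f\le f''$.

The agent wants a minimizer $q^*\in B$ of
$$c(q)=\mathbb E_{d\sim\mathcal D}\,N(d-q).\tag{2}$$
She knows the network, but sees $\mathcal D$ only through $m$ independent samples. SAA returns a minimizer of the corresponding empirical average $\hat c$. We use the parameters
$$L=\max_v\max\{b_v,h_v\},\qquad \rho=\max_v\max\{b_v/h_v,\ h_v/b_v\},\qquad M=\mathbb E\|d\|_1 .$$
Our only assumption on $\mathcal D$ is $M<\infty$. By (1), $N$ is sublinear and $L$-Lipschitz in $\|\cdot\|_1$. An optimal plan never ships farther than $2L$.

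If $G$ has no edges, (2) is the multi-item newsvendor problem of de Raaij and Unneberg [8]. They ask whether the single-item guarantees for SAA extend to many items, and they motivate the question by correlations in demand. Without edges, however, the cost is a sum over items, and it depends only on the marginals of $\mathcal D$. Correlation starts to matter when stock can be shared, since one unit can then cover two locations whose demands rarely coincide. The agent may have to find such pairs among very many candidates. We determine the graphs on which she can still learn from a bounded number of samples.

### 1.1 Related Literature

Levi et al. [19, 20] proved distribution-free relative error bounds for SAA with one item. For $k$ items with demands at most $D$, de Raaij and Unneberg [8] obtain error $\varepsilon L(Q+kD)$ from $\tilde O(k/\varepsilon^2)$ samples. We measure additive error on the scale $L(Q+M)$, which is no larger. They also bring the dual VC-dimension of balls into the problem. We use it for balls of the network, and we do not address their conjecture on $L_1$-balls. Xie et al. [25] use VC theory to remove the dependence on the time horizon in single-item inventory control.

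The transshipment model goes back to Krishnan and Rao [18] and is a basic example of a newsvendor network [24]. Fafe and Goyal [13] recently studied interpretable policies for it, with SAA as their benchmark. General bounds for two-stage programs grow with the number of decision variables [6]. For inventory placement with arbitrary rewards in $[0,1]$, Epstein and Ma [12] bound the error of SAA by $O(Q\sqrt{k\log k/m})$. Mirror descent achieves $O(LQ\sqrt{\log k/m})$ on every network [22]; Dvinskikh [10] treats the closely related Wasserstein barycenter problem. Convexity alone does not give SAA such a guarantee, since for general convex losses it can need $\Omega(k)$ samples [5, 15].

Bounds independent of the number of vertices are known for clustering in minor-free graphs [2, 4]. There a data point is a single vertex. Here it is an entire demand vector, whose units compete for stock. We use decomposition theorems from [9, 11, 14, 16, 17]. Bourneuf and Pilipczuk [2] previously applied coloring numbers to low-diameter clusters of a weighted graph, as we do in Section 3.

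### 1.2 Results

Our main result is that **a class of graphs admits a sample bound independent of $k$ if and only if it excludes a minor, and in that case SAA has such a bound** (Theorem 14). We state guarantees in expectation. Markov's inequality turns them into PAC guarantees.

In Section 2, we prove a uniform convergence bound for $K_r$-minor-free networks. It gives SAA error $\varepsilon L(Q+M)$ from $m_0(r,\varepsilon)$ samples, under arbitrary side constraints and ordering costs. If the costs have bounded spread, it also gives a distribution-free relative error guarantee, as in the single-item case. Our bound on $m_0$ is large: for planar networks it is exponential in a power of $1/\varepsilon$.

In Sections 3 and 4, we give a polynomial-time algorithm for (2) that reaches the same additive error with $O(r\log(r/\varepsilon)/\varepsilon^2)$ samples. It also achieves small relative error, up to an additive term that enters the sample size only logarithmically.

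In Section 5, we show that $\Omega(r/\varepsilon^2)$ samples are necessary for $K_r$-minor-free networks. We also show that every graph containing a $K_r$ minor needs $\Omega(\log r/\varepsilon^2)$ samples for some choice of costs.

## 2 The complexity of transshipment costs

Throughout, $r\ge4$.

**Theorem 1.** *For every $r$ and $\varepsilon\in(0,1)$ there is $m_0(r,\varepsilon)$ with the following property. For every $K_r$-minor-free network, every $\mathcal D$, every $q^\circ\in\mathbb R^V$ and every $m\ge m_0$,*
$$\mathbb E\sup_{q\in\mathbb R^V}\Big[c(q)-\hat c(q)-\varepsilon L\|q-q^\circ\|_1\Big]\le\varepsilon L\,\mathbb E\|d-q^\circ\|_1 .$$
*For planar networks, $m_0=\exp(O(\varepsilon^{-6}\log^2(2/\varepsilon)))$ suffices.*

In the proofs of Sections 2–4 we scale costs so that $L=1$. We also contract all edges of cost zero, which passes to a minor and leaves the cost of serving demand unchanged.

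The proof of Theorem 1 has two steps. We first define a complexity measure that does not grow when functions of disjoint sets of coordinates are added. We then approximate $N$ by functions built from such sums and boundedly many layers of maxima.

**Definition 2.** For $\Phi:\mathbb R^I\to\mathbb R$, let $C(\Phi)$ be the least $C\ge0$ such that, for all $m$, all $z^1,\dots,z^m\in\mathbb R^I$ and all $\lambda>0$,
$$\mathbb E_\sigma\sup_{q\in\mathbb R^I}\Big[\sum_{i=1}^m\sigma_i\big(\Phi(z^i-q)-\Phi(-q)\big)-\lambda\|q\|_1\Big]\le\frac{C^2}{\lambda}\sum_{i=1}^m\|z^i\|_1 .$$
Here the $\sigma_i$ are independent uniform signs. Call $\Phi$ *normalized* if $\Phi(0)=0$ and $\Phi$ is 1-Lipschitz in $\|\cdot\|_1$.

**Lemma 3.**

1. *Linear functions have $C=0$. Also $C(a\Phi)=|a|C(\Phi)$ and $C(\Phi+\Psi)\le C(\Phi)+C(\Psi)$.*
2. *If the $\Phi_j$ are defined on disjoint sets of coordinates, then $C(\sum_j\Phi_j)\le\max_jC(\Phi_j)$.*
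3. *If $\Psi$ is normalized, then $C(|\Psi|)\le C(\Psi)+1$.*
4. *If $\Phi_1,\dots,\Phi_s$ are normalized, then $C(\max_j\Phi_j)+1\le\sum_j(C(\Phi_j)+1)$.*

*Proof.* For a linear function, the signed sum is independent of $q$ and has mean zero. Homogeneity follows by rescaling $\lambda$ and using the symmetry of $\sigma$. For subadditivity, divide the penalty between the summands and use
$$\inf\Big\{\sum_jC_j^2/\lambda_j:\ \lambda_j>0,\ \sum_j\lambda_j=\lambda\Big\}=\Big(\sum_jC_j\Big)^2\Big/\lambda.\tag{3}$$
In part 2, the supremum and both $\ell_1$-norms split over the coordinate sets.

For part 3, put
$$a_i=\|z^i\|_1,\qquad s=\Psi(-q),\qquad g_i=\Psi(z^i-q)-s.$$
Then $|g_i|\le a_i$ and $|s|\le\|q\|_1$. Let $s_i$ be the point of $[-a_i,a_i]$ nearest to $s$. Since $|g_i|\le a_i$,
$$|g_i+s|-|s|=|g_i+s_i|-|s_i|.$$
The contraction inequality, in the form given in [21], states that for arbitrary functions $\psi$ and $u_i$,
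$$\mathbb E\sup_q\Big[\psi(q)+\sum_i\sigma_i|u_i(q)|\Big]\le\mathbb E\sup_q\Big[\psi(q)+\sum_i\sigma_iu_i(q)\Big].$$
Write $\lambda=\lambda_1+\lambda_2+\lambda_3$. Split off the terms $|s_i|$ with penalty $\lambda_3$, apply contraction to $u_i=g_i+s_i$, and split once more. The expectation in Definition 2 for $|\Psi|$ is then at most
$$\mathbb E\sup_q\Big[\sum\sigma_ig_i-\lambda_1\|q\|_1\Big]+\mathbb E\sup_s\Big[\sum\sigma_is_i-\lambda_2|s|\Big]+\mathbb E\sup_s\Big[-\sum\sigma_i|s_i|-\lambda_3|s|\Big].$$
The first term is at most $C(\Psi)^2\sum a_i/\lambda_1$.

Let $Z(t)=\sum_i\sigma_i\mathbf 1\{a_i>t\}$. The sums in the other two terms have the form $\pm\int_0^{|s|}Z(t)\,dt$. For $j=2,3$, the term with $\lambda_j$ is therefore at most
$$\mathbb E\int_0^\infty(|Z(t)|-\lambda_j)^+dt\le\int_0^\infty\frac{\mathbb EZ(t)^2}{4\lambda_j}\,dt=\frac{\sum a_i}{4\lambda_j}.$$
Now (3), with the constants $C(\Psi),\frac12,\frac12$, proves part 3.

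Finally, $\max\{\Phi,\Psi\}=\frac{\Phi+\Psi}2+\big|\frac{\Phi-\Psi}2\big|$ has complexity at most $C(\Phi)+C(\Psi)+1$. Part 4 follows by induction. $\square$

For the approximation we need two known theorems.

**Theorem 4** ([17]; see also [14])**.** *There is $\beta=O(r^3)$ such that, for every $\eta>0$, every $K_r$-minor-free network has a random partition into clusters with two properties. Any two vertices of a cluster are at distance at most $\eta$ in $G$, and each edge $e$ is cut with probability at most $\beta t_e/\eta$. The partition can be sampled in polynomial time.*

Splitting clusters into connected components cuts no further edges, so we take the clusters to be connected. Contracting them gives the *cluster graph* $H$, which is again $K_r$-minor-free. In each cluster $X$ we fix a vertex $y_X$.

A graph has *treedepth* at most $D$ if there is a rooted forest on its vertices, with at most $D$ levels, such that every edge joins an ancestor to a descendant. Every connected subgraph then contains a vertex that is an ancestor of all its vertices. We count a vertex as its own ancestor.

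**Theorem 5** ([9, 11])**.** *For every $r$ and integer $a\ge2$ there is $D(r,a)$ such that every $K_r$-minor-free graph has a random vertex set that contains each vertex with probability at most $1/a$ and whose deletion leaves treedepth at most $D(r,a)$. For planar graphs, $D=O(a^3\log a)$ suffices.*

**Lemma 6.** *For $\eta\in(0,1)$ there is $C_0(r,\eta)$ such that every $K_r$-minor-free network admits a random function $\tilde N$ with $C(\tilde N)\le C_0$ always, and*
$$|\mathbb E\tilde N(z)-N(z)|\le2\eta\|z\|_1\qquad\text{for all }z\in\mathbb R^V.$$

*Proof.* Draw clusters by Theorem 4. Apply Theorem 5 to $H$ with $a=\lceil(1+2\beta/\eta)/\eta\rceil$, and add the deleted clusters to the resulting forest as isolated roots.

Let $P\subset[-1,1]$ be an $\eta$-net of that interval with $|P|\le2/\eta$. Given a price $p_X\in P$ for every cluster, define
$$f_v^{\uparrow}=\min\Big\{b_v,\ \min_X\big(p_X+\operatorname{dist}(v,y_X)\big)\Big\},\qquad f_v^{\downarrow}=\max\Big\{-h_v,\ \max_X\big(p_X-\operatorname{dist}(v,y_X)\big)\Big\},$$
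where $X$ ranges over the ancestors of the cluster of $v$. Both numbers lie in $[-1,1]$. Put
$$\tilde N(z)=\max_p\sum_v\big(f_v^{\uparrow}z_v^+-f_v^{\downarrow}z_v^-\big).$$

*Complexity.* For fixed prices, the term of $v$ is normalized and equals
$$\tfrac12(f_v^\uparrow+f_v^\downarrow)z_v+\tfrac12(f_v^\uparrow-f_v^\downarrow)|z_v|.$$
It has complexity at most 1 by Lemma 3.

Now fix the prices strictly above a cluster $X$, and maximize the contribution of its subtree over the remaining prices. The result is a maximum of $|P|$ normalized functions, one for each value of $p_X$. Each is a sum over disjoint coordinate sets, namely the single vertices of $X$ and the subtrees of its children. By parts 2 and 4 of Lemma 3, each level multiplies our bound on $C+1$ by at most $|P|$. Summing over the roots gives
$$C(\tilde N)\le C_0:=2(2/\eta)^{D(r,a)}.$$

*Lower estimate.* Let $f$ attain (1), and choose $p_X$ within $\eta$ of $f_{y_X}$. Then $f^\uparrow\ge f-\eta$ and $f^\downarrow\le f+\eta$. Hence $\tilde N(z)\ge N(z)-\eta\|z\|_1$.

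*Upper estimate.* Fix an optimal plan for supply $z^-$ and demand $z^+$, and a shortest path for each shipment. We compare the sum defining $\tilde N$ with the cost of this plan, unit by unit, for arbitrary prices. An unmet unit contributes $f^\uparrow_v\le b_v$, and an unused unit contributes $-f^\downarrow_u\le h_u$.

A unit shipped from $u$ to $v$ contributes $f_v^\uparrow-f_u^\downarrow$, which is always at most 2. If its path meets no deleted cluster, some cluster $X$ on the path is an ancestor of the clusters of both ends. In that case
$$f_v^\uparrow-f_u^\downarrow\le\operatorname{dist}(u,y_X)+\operatorname{dist}(y_X,v)\le\operatorname{dist}(u,v)+2\eta.$$
The path has length at most 2, so it meets at most $1+2\beta/\eta$ clusters in expectation. It therefore meets a deleted cluster with probability at most $\eta$. The expected excess is at most $4\eta$ per shipped unit, and at most $\|z\|_1/2$ units are shipped. $\square$

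*Proof of Theorem 1.* Translate $d$ and $q$ so that $q^\circ=0$. The argument does not use $d\ge0$, and we write $M=\mathbb E\|d\|_1$ for the translated demand.

Fix a realization of $\tilde N$ and let $\mu>0$. Subtracting $\tilde N(-q)$ does not change the difference between true and empirical means. Symmetrization and Definition 2 give
$$\begin{aligned}&\mathbb E\sup_q\Big[\mathbb E_d\tilde N(d-q)-\frac1m\sum_i\tilde N(d^i-q)-\mu\|q\|_1\Big]\\&\qquad\le\frac2m\,\mathbb E\sup_q\Big[\sum_i\sigma_i\big(\tilde N(d^i-q)-\tilde N(-q)\big)-\frac{\mu m}2\|q\|_1\Big]\le\frac{4C_0^2M}{\mu m}.\end{aligned}$$
The same bound holds for the average $\mathbb E\tilde N$, by convexity of the supremum. Replacing this average by $N$ using Lemma 6, we get
$$\mathbb E\sup_q\big[c(q)-\hat c(q)-(\mu+4\eta)\|q\|_1\big]\le\Big(\frac{4C_0^2}{\mu m}+4\eta\Big)M.$$
Take $\mu=\varepsilon/2$, $\eta=\varepsilon/8$ and $m_0=\lceil16C_0^2/\varepsilon^2\rceil$. For planar networks $a=O(\varepsilon^{-2})$, which gives the stated value. $\square$

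The theorem controls all supplies at once. It therefore covers indivisible goods, fixed ordering costs and limits on the number of open warehouses.

**Corollary 7.** *Consider a $K_r$-minor-free network, a feasible set $\mathcal X\subseteq B$ and a known ordering cost $F:\mathcal X\to\mathbb R_{\ge0}$. Suppose that $q^*$ minimizes $c+F$ on $\mathcal X$, with value $\mathrm{OPT}$, and that $\hat q$ minimizes $\hat c+F$ on $\mathcal X$. If $m\ge m_0(r,\varepsilon)$, then*
$$\mathbb E(c+F)(\hat q)\le\mathrm{OPT}+\varepsilon L(Q+M).$$
*If moreover all $b_v$, all $h_v$ and all nonzero $t_e$ are at least $L/\Delta$, then*
$$\mathbb E(c+F)(\hat q)\le(1+6\Delta\varepsilon)\,\mathrm{OPT}.$$

*Proof.* We have $\mathbb E(\hat c+F)(\hat q)\le\mathbb E(\hat c+F)(q^*)=\mathrm{OPT}$. By Theorem 1, the expected excess cost is at most
$$\varepsilon\big(\mathbb E\|\hat q-q^\circ\|_1+\mathbb E\|d-q^\circ\|_1\big).$$
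The choice $q^\circ=0$ gives the first claim.

For the second, take $q^\circ=q^*$. The assumption gives $\|z\|_1\le2\Delta N(z)$, so $\mathbb E\|d-q^*\|_1\le2\Delta\,\mathrm{OPT}$. Averaging the triangle inequality over the sample gives $\|\hat q-q^*\|_1\le2\Delta(\hat c(\hat q)+\hat c(q^*))$. The right side has expectation at most $4\Delta\,\mathrm{OPT}$. $\square$

## 3 Candidate lists and the dual VC-dimension: a near-optimal bound

We return to minimizing $c$ over $B$.

**Theorem 8.** *Let $\varepsilon,\zeta\in(0,1)$. There is a randomized polynomial-time algorithm that, on any $K_r$-minor-free network, uses*
$$m=O\Big(\frac r{\varepsilon^2}\log\frac r{\varepsilon\zeta}\Big)$$
*samples and returns $\hat q\in B$ with*
$$\mathbb Ec(\hat q)-c(q^*)\le\varepsilon\min\{\rho\,c(q^*),\ L(Q+M)\}+\zeta L(Q+M).$$

The idea is to give each location a short list of places from which it might be served. We show that a near-optimal supply can be assembled from the lists of the demands seen in a few samples. Those samples may have demand at every location, so the lists together may cover all of $V$. What stays bounded is the number of candidates *per unit of demand*. Section 4 turns this into an algorithm.

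We begin with two facts about minor-free graphs. The first is a version, for dual shattering with arbitrary radii, of known VC-dimension bounds for balls [3, 7].

**Lemma 9.** *Balls in a $K_r$-minor-free network have dual VC-dimension at most $r-1$. Hence any $s$ balls induce at most $(s+1)^{r-1}$ membership patterns on $V$.*

*Proof.* Suppose that $r$ balls $\{g_i\le0\}$, where $g_i=\operatorname{dist}(\cdot,y_i)-R_i$, induce all $2^r$ patterns. They lie in one component of $G$. Put each vertex of that component into the cell $V_i$ of the least index $i$ minimizing $g_i$.

Along a shortest path towards $y_i$, no difference $g_l-g_i$ decreases. A vertex lying only in ball $i$ belongs to $V_i$. Thus $V_i$ is nonempty, is connected, and contains $y_i$.

Now take a vertex lying in balls $i$ and $j$ only. Its shortest paths to $y_i$ and $y_j$ stay inside $V_i\cup V_j$, so these two cells are adjacent. The cells form a $K_r$ minor, a contradiction. The count follows from the Sauer–Shelah lemma. $\square$

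Let $\preceq$ be a linear order on the vertices of an unweighted graph. Let $\mathrm{WR}_j(X)$ consist of those $Y$ joined to $X$ by a path of at most $j$ edges on which $Y$ is the earliest vertex. Let $\mathrm{SR}_j(X)$ consist of those $Y\preceq X$ joined to $X$ by a path of at most $j$ edges whose inner vertices are all later than $X$. Both sets contain $X$.

**Theorem 10** ([16], with weakened constants)**.** *Every $K_r$-minor-free graph has an order, computable in polynomial time, such that for all $X$ and $j$,*
$$|\mathrm{SR}_j(X)|\le r^2(2j+1),\qquad|\mathrm{WR}_j(X)|\le r(2j+1)(j+1)^{r}.$$

One order satisfies both bounds. It lists the vertices part by part in the connected flat decomposition of width $r-2$ constructed in [16].

We now define the lists. Fix $\eta\in(0,1)$ and an integer $n\ge1$, and let $J=\lceil2\beta(n+1)/\eta^2\rceil$. Draw clusters by Theorem 4, and order the cluster graph by Theorem 10.

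Call two locations *$X$-equivalent* if they have the same values of $\lceil b_v/\eta\rceil$ and $\lceil h_v/\eta\rceil$, and lie in the same balls among those with centers $y_Y$, $Y\in\mathrm{SR}_{2J}(X)$, and radii $\eta,2\eta,\dots,\lceil3/\eta\rceil\eta$. Let $\mathrm{Rep}(X)$ contain one location from each class. For $v$ in cluster $Z$, its list is
$$A(v)=\{0,v\}\cup\{y_X:X\in\mathrm{WR}_{2J}(Z)\}\cup\bigcup_{X\in\mathrm{WR}_J(Z)}\mathrm{Rep}(X).$$
By Lemma 9 and Theorem 10, all lists have size at most a deterministic bound
$$K=(rn/\eta)^{O(r)}.\tag{4}$$

For each pair $u,v\in V$ at distance at most 2, fix a shortest path independently of the clusters. Call the pair *short* if at most $J$ edges of this path are cut, and *long* otherwise. By Markov's inequality, a given pair is long with probability at most $\eta/(n+1)$.

Let $\operatorname{hub}(u,v)$ be the $\preceq$-earliest cluster met by the path. We regard $(u,0)$ as short, with a formal hub that precedes every cluster.

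**Lemma 11.** *Let $u,v,v'\in V$, with $(u,v)$ and $(u,v')$ short and $\operatorname{hub}(u,v)\preceq X:=\operatorname{hub}(u,v')$. Let $u'\in\mathrm{Rep}(X)$ be $X$-equivalent to $u$, and let $y=y_{\operatorname{hub}(u,v)}$. Then $y\in A(v)$, both $y$ and $u'$ lie in $A(v')$, and*
$$\operatorname{dist}(u',y)+\operatorname{dist}(y,v)\le\operatorname{dist}(u,v)+5\eta.$$

*Proof.* The definition of a hub gives $y\in A(v)$ and $u'\in A(v')$. Walk from $v'$ back to $u$, and then along the path to $v$ until reaching $\operatorname{hub}(u,v)$. This takes at most $2J$ steps in $H$ and meets no cluster earlier than that hub. Hence $y\in A(v')$.

Let $w$ be the first vertex on the path from $u$ to $v$ whose cluster $Y$ satisfies $Y\preceq X$. Walk from $X$ back to $u$ and then to $w$. Every cluster met before the last is $\succeq X$, so $Y\in\mathrm{SR}_{2J}(X)$. Since $\operatorname{dist}(u,y_Y)\le3$, equivalence gives $\operatorname{dist}(u',y_Y)\le\operatorname{dist}(u,y_Y)+\eta$. Therefore
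$$\operatorname{dist}(u',w)\le\operatorname{dist}(u,w)+3\eta.$$
The part of the path from $w$ to $v$ meets $\operatorname{hub}(u,v)$, and a detour from there to $y$ costs at most $2\eta$. $\square$

Let $\|z\|=\max\{N(z),N(-z)\}$. This is a norm, it is at most $\|z\|_1$, and $N$ is 1-Lipschitz with respect to it. Write $e_v$ for the unit vectors and set $e_0=0$.

An *arc* is an ordered pair $a=(y,y')$ of distinct elements of $V_0$, and $e_a=e_{y'}-e_y$. Given samples $d^1,\dots,d^n$, define
$$w_a=\sum_{i=1}^n\sum_{v\in V}d^i_v\,\mathbf 1\{\text{both ends of }a\text{ lie in }A(v)\}.$$
Since $\|e_a\|\le2$, we have
$$\mathbb E\sum_aw_a\|e_a\|\le2K^2nM.\tag{5}$$
Finally, put $S=\min\{\rho\,c(q^*),Q+M\}$.

**Lemma 12.** *There are numbers $0\le\varphi_a\le w_a$, depending on $q^*$, the clusters and $d^1,\dots,d^n$, such that $q'=d^1+\sum_a\varphi_ae_a$ lies in $B$ and*
$$\mathbb Ec(q')\le c(q^*)+\frac{2S}n+7\eta Q,\qquad\mathbb E\sum_a\varphi_a\|e_a\|\le S+6\eta Q.$$

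*Proof.* Choose measurably an optimal plan $x(d)$ for supply $q^*$ and each demand $d$. Let $\bar\gamma$ agree with $\gamma$, except that $\bar\gamma(v,0)=\bar\gamma(0,v)=\max\{b_v,h_v\}$. Then $\|e_u-e_v\|\le\bar\gamma(u,v)$. Since $\bar\gamma\le\rho\gamma$ and shipments have length at most 2,
$$\mathbb E\sum_{u,v\in V_0}\bar\gamma(u,v)\,x_{uv}(d)\le S.\tag{6}$$

*Construction.* Let $d^0$ be a fresh demand. For each $u$ with $q^*_u>0$, draw destinations $v_0,\dots,v_n\in V_0$, independently given the demands, with
$$\Pr(v_i=v\mid d^i)=x_{uv}(d^i)/q^*_u.$$
Unconditionally, these destinations are i.i.d. and independent of the clusters.

We define a new position $u'$ using only $v_1,\dots,v_n$. If one of the pairs $(u,v_i)$, $1\le i\le n$, is long, or if all these $v_i$ equal 0, put $u'=0$. Otherwise, choose $i^*\ge1$ for which $X=\operatorname{hub}(u,v_{i^*})$ is latest, and let $u'$ be the representative of $u$ in $\mathrm{Rep}(X)$.

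With $\mathbb E'$ denoting expectation over the destinations alone, set
$$q'=\sum_uq^*_u\,\mathbb E'e_{u'}.$$
This vector lies in $B$ and does not depend on $d^0$. For every $i$,
$$d^i-q'=\sum_uq^*_u\,\mathbb E'(e_{v_i}-e_{u'})+\sum_vx_{0v}(d^i)e_v.\tag{7}$$

*Cost.* By (7) with $i=0$ and sublinearity,
$$\mathbb Ec(q')-c(q^*)\le\sum_uq^*_u\,\mathbb E\big[N(e_{v_0}-e_{u'})-\gamma(u,v_0)\big].$$
The bracket is always at most 2. With probability at least $1-\eta$, all $n+1$ pairs $(u,v_i)$ are short. Consider that event.

Suppose first that the hub of $v_0$ is not strictly later than all the other hubs. If $v_0\neq0$, Lemma 11 bounds the bracket by $5\eta$. If $v_0=0$, the same bound holds because either $u'=0$ or $h_{u'}\le h_u+\eta$.

Suppose instead that the hub of $v_0$ is strictly latest. For every $i\ge1$, Lemma 11 and the rounding of $b$ and $h$ give $\|e_{u'}-e_{v_i}\|\le\bar\gamma(u,v_i)+5\eta$. By the triangle inequality, averaged over $i$, the bracket is at most
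$$\|e_u-e_{u'}\|\le5\eta+\frac2n\sum_{i=0}^n\bar\gamma(u,v_i).$$
The sum is symmetric in $v_0,\dots,v_n$, and so is the event that all pairs are short. At most one index has a strictly latest hub. By exchangeability, the sum therefore contributes at most $\frac2n\mathbb E\bar\gamma(u,v_0)$ to the expectation. Adding the cases and using (6) proves the first inequality.

*Representation.* Use (7) with $i=1$. Express $e_{u'}-e_{v_1}$ by the arc $(v_1,u')$ if one of its ends is 0. Otherwise use the arcs $(v_1,y)$ and $(y,u')$, where $y=y_{\operatorname{hub}(u,v_1)}$. Omit arcs with equal ends. Express the terms for unmet demand by the arcs $(v,0)$. This defines $\varphi\ge0$ with $q'=d^1+\sum\varphi_ae_a$.

By construction and Lemma 11, each arc used for a unit of $q^*$ has both ends in $A(v_i)$ for some $i\ge1$ with $v_i\ne0$. No unit uses an arc twice. The mass of units with $v_i=v$ is $d^i_v-x_{0v}(d^i)$, and the arc $(v,0)$ has both ends in $A(v)$. Hence $\varphi_a\le w_a$.

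When all pairs are short, the arcs of a unit have total norm at most $\bar\gamma(u,v_1)+5\eta$. When one of $(u,v_1),\dots,(u,v_n)$ is long, which has probability at most $\eta$, their total norm is at most 1. Now (6) gives the second inequality. $\square$

## 4 Learning algorithm

The agent cannot compute $q'$, but she can compute the bounds $w_a$. She starts with a tiny fraction of each bound and updates multiplicatively. This is betting a fixed fraction of wealth on each arc, in the spirit of [23].

### 4.1 Description

Let $\eta=\zeta/19$, $\kappa=\ln(K^2n/\eta)$ and $\lambda=\sqrt{\kappa/n}$. By (4), we can choose
$$n=O\big(r\varepsilon^{-2}\log(r/(\varepsilon\zeta))\big)$$
so that $\lambda\le\varepsilon/8$ and $2/n\le\varepsilon/2$. For a vector $\xi$ indexed by the arcs with $w_a>0$, write
$$q(\xi)=d^1+\sum_a\xi_a\frac{e_a}{\|e_a\|},\qquad\delta_B(q)=\min_{\tilde q\in B}\|q-\tilde q\|.$$

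**Algorithm 1.**

1. Draw the clusters and compute the lists. Compute $w$ from $d^1,\dots,d^n$.
2. Set $\xi^1_a=e^{-\kappa}w_a\|e_a\|$.
3. For $t=1,\dots,n$, let $2g^t$ be a subgradient at $\xi^t$ of the convex function
$$\ell_t(\xi)=N(d^{n+t}-q(\xi))+\delta_B(q(\xi)),$$
and set $\xi^{t+1}_a=\xi^t_a(1-\lambda g^t_a)$.
4. Let $\bar q=\frac1n\sum_{t=1}^nq(\xi^t)$. Return a point $\hat q\in B$ nearest to $\bar q$ in $\|\cdot\|$.

The lists come from shortest-path computations, and there are at most $(k+1)^2$ arcs. Norms, subgradients and the final projection are found by linear programming. The algorithm thus runs in polynomial time and uses $2n$ samples.

### 4.2 Correctness of Algorithm 1

*Proof of Theorem 8.* Both $N$ and $\delta_B$ are 1-Lipschitz in $\|\cdot\|$, so $|g^t_a|\le1$. Take $\varphi$ from Lemma 12 and put $\xi^*_a=\varphi_a\|e_a\|$. Then $q(\xi^*)=q'$ and $0\le\xi^*_a\le e^\kappa\xi^1_a$.

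Fix an arc and suppress its index. The update rule and the inequality $\ln(1-s)\ge-s-s^2$ for $|s|\le\frac12$ give
$$\sum_tg^t\xi^t=\frac{\xi^1-\xi^{n+1}}\lambda,\qquad-\sum_tg^t\le\frac1\lambda\ln\frac{\xi^{n+1}}{\xi^1}+\lambda n.$$
We also have $\xi^*\ln(\xi^{n+1}/\xi^1)\le\xi^{n+1}+\kappa\xi^*$. This is clear if $\xi^*=0$, and otherwise follows from $\ln(\xi^{n+1}/\xi^*)\le\xi^{n+1}/\xi^*$. Since $\kappa=\lambda^2n$ and $\lambda n\ge1$,
$$\frac1n\sum_tg^t(\xi^t-\xi^*)\le\frac{\xi^1}{\lambda n}+\xi^*\Big(\frac\kappa{\lambda n}+\lambda\Big)\le\xi^1+2\lambda\xi^*.$$
Summing over arcs and using convexity, we obtain
$$\frac1n\sum_t\big(\ell_t(\xi^t)-\ell_t(\xi^*)\big)\le2\sum_a\xi^1_a+4\lambda\sum_a\xi^*_a.$$

The sample $d^{n+t}$ is independent of $\xi^t$ and $\xi^*$, and $\delta_B(q')=0$. Take expectations and apply Jensen's inequality, (5) and Lemma 12:
$$\mathbb E\big[c(\bar q)+\delta_B(\bar q)\big]\le c(q^*)+\frac{2S}n+7\eta Q+4\eta M+4\lambda(S+6\eta Q).$$
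The right side is at most $c(q^*)+\varepsilon S+\zeta(Q+M)$. Finally, $c(\hat q)\le c(\bar q)+\delta_B(\bar q)$ because $c$ is 1-Lipschitz in $\|\cdot\|$. $\square$

## 5 Lower bounds and the characterization

**Theorem 13.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $r\ge32$ and $\varepsilon\le\varepsilon_0$. Consider algorithms that guarantee expected excess cost at most $\varepsilon L(Q+M)$ for every demand distribution.*

1. *On some $K_r$-minor-free network, every such algorithm needs $c_0r/\varepsilon^2$ samples.*
2. *Every graph with a $K_r$ minor carries a network on which every such algorithm needs $c_0\log r/\varepsilon^2$ samples.*

*The instances have $Q=M=1$, $b_v=h_v=2$ and $t_e\in\{0,1,2,4\}$. The same bounds hold for expected excess cost $\varepsilon\,c(q^*)$.*

*Proof.* Fix an integer $s\ge1$. Take the complete bipartite graph between
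$$U=\{0,1\}^s\qquad\text{and}\qquad W=[s]\times\{0,1\}\times\{1,2\}.$$
The edge from $u$ to $(i,y,j)$ costs 1 if $u_i=y$, and 2 otherwise.

Let $P$ be a distribution of labeled examples $(i,y)\in[s]\times\{0,1\}$. The demand is one unit at $(i,y,j)$, where $(i,y)\sim P$ and $j$ is uniform. Viewing $u\in U$ as a classifier, we have $c(e_u)=1+\operatorname{err}_P(u)$.

For $q\in B$, the function $f=2-\min\{\operatorname{dist}(\cdot,v),2\}$ in (1) gives
$$N(e_v-q)\ge2(1-\|q\|_1)+\sum_wq_w\min\{\operatorname{dist}(w,v),2\},\tag{8}$$
with equality when $q$ is a probability vector on $U$ and $v\in W$.

In the expectation of the right side of (8), stock at $(i,y,j)$ costs $2-P(i,y)$ per unit. Stock at any $u$ with $u_i=y$ costs at most that much. Unused budget costs 2 per unit, which is at least the cost of any $u$. So, without knowing $P$, we can convert $q$ into a distribution over classifiers with mean error at most $c(q)-1$.

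Average this distribution over the algorithm's internal randomness and the indices $j$, and take its majority vote. The vote disagrees with a best classifier only at points where at least half of the distribution does. Its excess error is therefore at most twice the mean excess error.

An inventory algorithm with expected excess cost $4\varepsilon$ thus yields a deterministic classification algorithm with expected excess error at most $8\varepsilon$. By Markov's inequality, that excess is below $800\varepsilon$ with probability at least $0.99$. Agnostically learning a class of VC-dimension $s$ to accuracy $\varepsilon'<1/64$, with failure probability below $1/64$, requires $s/(320\varepsilon'^2)$ samples [1, Theorem 5.2]. Hence $m=\Omega(s/\varepsilon^2)$.

For part 1, take $s=\lfloor(r-2)/4\rfloor$. Since $U$ is an independent set, at most one branch set of a clique minor avoids $W$. The graph therefore has no $K_{4s+2}$ minor.

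For part 2, take $s=\lfloor\log_2r\rfloor-1$. Then $2^s+4s\le r$, so the bipartite graph is a minor of the given graph. Give cost 0 to the edges inside its branch sets. For each bipartite edge, give the prescribed cost to one edge joining the corresponding branch sets. Give cost 4 to all other edges. Each branch set now acts as one location, and in (8) stock outside the branch sets counts as unused budget. The same reduction applies.

Finally, $c(q^*)\le2$, so the relative guarantee implies the additive one on these instances. $\square$

**Theorem 14.** *For a class $\mathcal G$ of graphs, the following are equivalent.*

1. *There is an $r$ such that no graph in $\mathcal G$ has a $K_r$ minor.*
2. *For every $\varepsilon>0$ there is an $m$ such that SAA with $m$ samples has expected excess cost at most $\varepsilon L(Q+M)$, for every network on a graph in $\mathcal G$, every budget and every demand distribution.*
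3. *Statement 2 holds with some algorithm in place of SAA.*

*For each fixed $\Delta\ge2$, the equivalence also holds for relative error $\varepsilon$ on networks whose nonzero costs are all at least $L/\Delta$.*

*Proof.* Corollary 7 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, part 2 of Theorem 13 applies with arbitrarily large $r$, so 3 fails. Both results also cover the relative version. $\square$

Three questions remain open here. The first is whether the logarithm between Theorems 8 and 13 can be removed. The second is whether SAA has sample complexity polynomial in $1/\varepsilon$ on planar networks. The third is whether a purely relative guarantee can be independent of both $k$ and $\Delta$.
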